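\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Bzero}{\mathcal{B}_0^t(\bar{x})}
\newcommand{\Bone}{\widetilde{\mathcal{B}}_{1,\infty}^t(\bar{x})}
\newcommand{\Conv}{\mathit{Conv}}
\newcommand{\E}{\mathbb{E}}

\title{The Convex Hull of $\ell_0$ Attacks Through a Single Rounding Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The images reachable by a few-pixel attack form an $\ell_0$-ball inside a box. Shapira and Drachsler-Cohen proved that intersecting the box with an asymmetrically scaled $\ell_1$-ball gives exactly the convex hull of these images. Their proof uses the Krein--Milman theorem and four lemmas, two for single-channel inputs and two for multi-channel inputs. We give a proof of a few lines that treats every number of channels at once and invokes no theorem of convex geometry. We view a point of the intersection as a fractional allocation of the attacker's budget. One application of Madow's classical sampling formula then writes the point as an average of attacks. The formula also shows that, for $k$ pixels, $k$ attacks suffice regardless of the number of channels, which is optimal in general.
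\end{abstract}

\section{Introduction}
An image classifier is locally robust to few-pixel attacks if its prediction survives every change to at most $t$ pixels of a given image. Recent verifiers establish this property by bounding linear functions over sets of perturbed images \citep{SD25,Deng26}. A linear function has the same extrema over a compact set as over its convex hull. Hence, the convex hull of the $\ell_0$-ball is the set that such bounds actually analyze.

\citet{SD25} determined this hull for an arbitrary box and an arbitrary center, for single-channel inputs (their Theorem~1) and multi-channel inputs (their Theorem~3). They prove that the candidate set is convex and compact, locate its extreme points by perturbation arguments, and apply the Krein--Milman theorem. It is natural to ask: given a point of the candidate set, can one simply write down the attacks that average to it?

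We show that one can. The scaled distance of a pixel from the center tells us how often that pixel must be attacked. Rounding the partial sums of these frequencies, after one common random shift, selects at most $t$ pixels and selects each as often as required. This rounding is the systematic sampling of \citet{Madow49}, and we claim no novelty for it. Our point is that the full characterization needs nothing deeper. We verify the rounding within the proof.

This paper contributes:
\begin{itemize}
\item One short, self-contained proof of both characterizations, with no extreme points, compactness, separation, or induction.
\item An explicit decomposition of every point of the hull into at most $k$ attacks, where $k$ is the number of perturbable pixels, and a matching lower bound.
\end{itemize}

\section{Preliminaries}
In this section, we recall the three sets that the theorem relates, following \citet{SD25}.

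There are $k$ perturbable pixels, indexed by $[k]=\{1,\ldots,k\}$, each with $d\geq1$ channels. Any other pixels are constant and are omitted. For $y\in(\mathbb{R}^d)^k$, we write $y_i\in\mathbb{R}^d$ for a pixel and $y_i^{(j)}$ for its $j^{\text{th}}$ channel. Inequalities between pixels are read channel by channel. The domain is a box
$$\D=\{y\in(\mathbb{R}^d)^k\mid a_i\leq y_i\leq b_i\text{ for all }i\in[k]\}.$$
Fix a center $\bar{x}\in\D$, possibly on the boundary, and an integer budget $t\in[k]$. The \emph{$\ell_0$-ball}, whose points we call \emph{attacks}, is
$$\Bzero=\{y\in\D\mid y_i\neq\bar{x}_i\text{ for at most }t\text{ indices }i\}.$$

The \emph{asymmetrically scaled distance} of a channel is
\begin{equation}\label{eq:delta}
\delta_{\bar{x}}^{i,j}(y)=
\begin{cases}
(y_i^{(j)}-\bar{x}_i^{(j)})/(b_i^{(j)}-\bar{x}_i^{(j)}) & \text{if } y_i^{(j)}>\bar{x}_i^{(j)},\\
(\bar{x}_i^{(j)}-y_i^{(j)})/(\bar{x}_i^{(j)}-a_i^{(j)}) & \text{if } y_i^{(j)}<\bar{x}_i^{(j)},\\
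0 & \text{otherwise,}
\end{cases}
\end{equation}
where a positive number divided by zero is $\infty$. The \emph{asymmetrically scaled $\ell_1$-ball} is
$$\Bone=\Big\{y\in(\mathbb{R}^d)^k\;\Big|\;\sum_{i=1}^k\max_{j\in[d]}\delta_{\bar{x}}^{i,j}(y)\leq t\Big\}.$$
For $d=1$, this is the set that \citet{SD25} denote by $\widetilde{\mathcal{B}}_1^t(\bar{x})$. We write $\Conv(S)$ for the convex hull of $S$.

Translating $\D$ and $\bar{x}$ together translates all these sets. We therefore take $\bar{x}=0$ from now on, so that $a_i\leq0\leq b_i$.

\section{The Convex Hull by Rounding}
In this section, we prove the characterization, count the attacks that the proof uses, and compare it with earlier proofs.

\subsection{The Convex Hull for Any Number of Channels}

\paragraph{Illustration}
Let $d=1$, $t=2$, $\D=[-1,2]\times[-3,1]\times[0,1]$, and $y=(1,-2.1,0.8)$. The pixels of $y$ have moved $0.5$, $0.7$, and $0.8$ of the way from $0$ to the bounds $2$, $-3$, and $1$. Lay intervals of these lengths end to end, starting at a uniformly random $u\in[0,1)$:
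$$(u,\,u+0.5],\qquad(u+0.5,\,u+1.2],\qquad(u+1.2,\,u+2].$$
Move a pixel to its bound if its interval contains an integer, and leave it at $0$ otherwise. Exactly two pixels move, so the result is an attack. The cases $u<0.5$, $0.5\leq u<0.8$, and $u\geq0.8$ give three attacks whose weighted average is $y$:
$$y=0.5\cdot(0,-3,1)+0.3\cdot(2,0,1)+0.2\cdot(2,-3,0).$$

\paragraph{General case}
We call $p\in[0,1]^k$ an \emph{allocation} for $y\in(\mathbb{R}^d)^k$ if
\begin{equation}\label{eq:alloc}
\sum_{i=1}^kp_i\leq t\qquad\text{and}\qquad p_ia_i\leq y_i\leq p_ib_i\quad\text{for all }i\in[k].
\end{equation}
This only clears the denominators in \eqref{eq:delta}:

\begin{observation}\label{obs}
An input $y$ is in $\D\cap\Bone$ if and only if it has an allocation.
\end{observation}

Indeed, if $y_i^{(j)}>0$, then $p_ia_i^{(j)}\leq y_i^{(j)}$ is automatic and $y_i^{(j)}\leq p_ib_i^{(j)}$ says that $\delta_{\bar{x}}^{i,j}(y)\leq p_i$ (both fail if $b_i^{(j)}=0$). Negative channels are symmetric, and zero channels impose no condition. So the constraint on pixel $i$ says that $\max_j\delta_{\bar{x}}^{i,j}(y)\leq p_i$. An allocation thus exists exactly when each of these maxima is at most $1$, that is, $y\in\D$, and their sum is at most $t$.

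\paragraph{Theorem}
The following statement is Theorem~3 of \citet{SD25}, and its case $d=1$ is their Theorem~1.

\begin{theorem}\label{thm}
$\Conv(\Bzero)=\D\cap\Bone$.
\end{theorem}

\begin{proof}
\mbox{}\\
$\bullet$ $\Conv(\Bzero)\subseteq\D\cap\Bone$:
An attack has an allocation, namely the indicator vector of its nonzero pixels. The constraints on $(y,p)$ are linear, so every convex combination of attacks has one too.

\medskip\noindent
$\bullet$ $\D\cap\Bone\subseteq\Conv(\Bzero)$:
Let $p$ be an allocation for $y$. By \eqref{eq:alloc}, $y_i=p_ir_i$ for some $r_i$ with $a_i\leq r_i\leq b_i$ (take $r_i=0$ if $p_i=0$). Let $s_0=0$ and $s_i=p_1+\dots+p_i$. Draw $u$ uniformly from $[0,1)$ and set
\begin{equation}\label{eq:round}
q_i=\lfloor s_i+u\rfloor-\lfloor s_{i-1}+u\rfloor,\qquad z=(q_1r_1,\ldots,q_kr_k).
\end{equation}
Each $q_i$ is $0$ or $1$, because $0\leq p_i\leq1$. Their sum telescopes to $\lfloor s_k+u\rfloor\leq\lfloor t+u\rfloor=t$. Hence $z$ takes finitely many values, all of them attacks.

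For any real $s$, the number $\lfloor s+u\rfloor$ is $\lfloor s\rfloor+1$ with probability $s-\lfloor s\rfloor$ and is $\lfloor s\rfloor$ otherwise, so its mean is $s$. Thus $\E[q_i]=s_i-s_{i-1}=p_i$, and $y=\E[z]$ is a convex combination of attacks.
\end{proof}

\subsection{The Number of Attacks}
We next record a by-product of \eqref{eq:round}. The ambient dimension is $kd$, so Carath\'eodory's general bound on the number of attacks in a convex combination is $kd+1$. In fact, the number of channels is irrelevant.

\begin{corollary}
Every point of $\Conv(\Bzero)$ is a convex combination of at most $k$ attacks. If $t<k$ and $a_i\neq b_i$ for all $i$, then some point requires $k$ attacks.
\end{corollary}

\begin{proof}
\mbox{}\\
$\bullet$ Upper bound:
Since $a_i\leq0\leq b_i$ and $t\leq k$, we can increase the entries of an allocation within $[0,1]$ until $s_k=t$. As $u$ runs over $[0,1)$, the floors $\lfloor s_0+u\rfloor$ and $\lfloor s_k+u\rfloor$ are then constant, and each of the other $k-1$ floors jumps at most once. So $z$ takes at most $k$ values.

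\medskip\noindent
$\bullet$ Lower bound:
For each pixel $i$, choose a channel $j_i$ with a nonzero bound $c_i\in\{a_i^{(j_i)},b_i^{(j_i)}\}$, and define a linear map $f$ by $f_i(z)=z_i^{(j_i)}/c_i$. For an attack $z$, the entries of $f(z)$ are at most $1$, and at most $t$ of them are nonzero. Thus $\sum_if_i(z)\leq t$, with equality only if $f(z)\in\{0,1\}^k$.

Since $0<t<k$, the set $\{p\in[0,1]^k\mid\sum_ip_i=t\}$ has dimension $k-1$. It therefore contains a point $p$ outside the finitely many convex hulls of $k-1$ vectors from $\{0,1\}^k$, as each has dimension at most $k-2$. Let $y_i^{(j_i)}=p_ic_i$, with all other channels zero. Then $p$ is an allocation for $y$, so $y\in\Conv(\Bzero)$, and $f(y)=p$. In any convex combination equal to $y$, every attack $z$ of positive weight must satisfy $\sum_if_i(z)=t$, and so $f(z)\in\{0,1\}^k$. By the choice of $p$, there are at least $k$ such attacks.
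\end{proof}

\subsection{Comparison}
The only earlier proof of Theorem~\ref{thm} in full generality that we know is that of \citet{SD25}. Table~\ref{tab} lists its steps and what becomes of each. Channels cost us nothing because \eqref{eq:round} scales a pixel as a whole. The vector $r_i$ need not be a corner of its box, so we never have to identify the corners of the hull.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}p{0.6\textwidth}p{0.33\textwidth}@{}}
\toprule
\textbf{Step in the original proof} & \textbf{In our proof}\\
\midrule
Convexity, by cases on the order of four values (Lemmas 1, 3) & The constraints \eqref{eq:alloc} are linear\\
Compactness, by a decomposition into orthants (Lemmas 1, 3) & Not needed\\
The Krein--Milman theorem & Not needed\\
Perturbing points whose budget is slack or tight (Lemmas 2, 4) & Formula \eqref{eq:round}\\
Equal nonzero channel distances at extreme points (Lemma 4) & Not needed\\
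\bottomrule
\end{tabular}
\caption{The steps of the two proofs. Lemma numbers refer to \citet{SD25}.}
\label{tab}
\end{table}

Two textbook routes could also finish the proof after Observation~\ref{obs}, but both rest on further results. The first shows that the vertices of $\{p\in[0,1]^k\mid\sum_ip_i\leq t\}$ are integral, and then uses the theorem that a bounded polyhedron is the convex hull of its vertices. The second compares the maxima of linear functions over the two sets, which takes a fractional knapsack argument, the closedness of the hull, and the separation theorem. Our proof needs only a telescoping sum and the identity $\E\lfloor s+u\rfloor=s$.

\section{Related Work}
Theorem~\ref{thm} is due to \citet{SD25}, who also compute volumes and speed up a verifier; we do not revisit those results. The case of a single channel and a centered cube is older. It follows from the sparse representation lemmas of \citet{CZ14} and \citet{XX13}, which are proved by repeatedly shrinking the support and which additionally preserve the $\ell_1$ norm. \citet{DHP21} study the same polytope and its dual. \citet[Appendix~A.2]{Ost24} treats complex entries by decomposing their moduli and restoring the phases, much as we multiply by $r_i$. Describing sparsity by relaxed indicator variables, as in \eqref{eq:alloc}, is standard in optimization; for example, \citet{EC15} combine it with total unimodularity.

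The variables $q_i$ in \eqref{eq:round} are the systematic sample of \citet{Madow49}, and the same arrangement of intervals is the wrap-around rule of \citet{McN59}. It is known that this sample takes few values (see, e.g., \citealp[Lemma~A.3]{Liu26}). Dividing a sampled value by its inclusion probability goes back to \citet{HT52}. The construction closest to ours is that of \citet{Barnes24}, who combine these ideas to obtain a sparse random vector with a given mean. They choose the probabilities to minimize a divergence, whereas we choose them to keep the vector in the box, which is what yields the hull. Proving convex hull descriptions by dependent rounding, or by arranging subsets of an interval, is also an established method \citep{BTV99,Zuc16}.

\section{Conclusion}
A point lies in the convex hull of an $\ell_0$-ball exactly when the budget can be divided fractionally among its pixels. Averaging attacks produces such an allocation, and rounding its partial sums turns an allocation back into attacks. This proves the single-channel and multi-channel characterizations together, with at most $k$ attacks per point.

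\end{document}
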